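\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diam}{diam}

\title{Approximating Piecewise Linear Functions by Functions with Square-Root Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every piecewise linear function on $\R^n$ is a linear combination of maxima of $n+1$ affine-linear functions, and fewer arguments do not suffice in general. We ask how many arguments are needed if the slopes may be wrong by a relative error~$\eps$, that is, for approximation in the Lipschitz seminorm. For convex functions with $m>n$ pieces we determine the worst case up to an absolute constant, for all $n$, $m$, $\eps\le1/3$ and every norm. In particular, for polynomially many pieces and $\eps\ge2^{-n}$ the answer is $\Theta(\sqrt{n\ln(1/\eps)})$. For arbitrary functions with $q$ convex pieces, $O(\sqrt{n\ln(nq/\eps)})$ arguments suffice. Finally, for the $\ell_1$-norm we show that the distance from $\max(0,x_1,\dots,x_n)$ to the span of all maxima of $k+1$ affine-linear functions equals the error of the best approximation of the Boolean function AND by polynomials of degree~$k$.
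\end{abstract}

\section{Introduction}

A maxout neuron of rank $r$ returns the maximum of $r$ affine-linear functions of its input~\cite{maxout}. A network with one hidden layer of such neurons computes a linear combination of these maxima. This function is piecewise linear, by which we always mean continuous with finitely many pieces. When the number of neurons is unrestricted, the rank alone decides what the network can express. Following Koutschan, Moser, Ponomarchuk and Schicho~\cite{KMPS}, we call the least $k$ such that rank $k+1$ suffices for $f\colon\R^n\to\R$ the \emph{height} $H(f)$. The \emph{constituents} of $f$ are the affine-linear functions that agree with $f$ on a non-empty open set.

Wang and Sun~\cite{WS} proved $H(f)\le n$. In~\cite{KMPS} this bound is attained using only constituents as arguments, by an inclusion--exclusion identity. The function $\max(0,x_1,\dots,x_n)$ has height exactly~$n$, as shown independently in \cite{HBDS} and~\cite{KMPS}. Later, \cite{KPS} characterized the height of any function by iterated jumps of its gradient along flags. A second hidden layer removes the need for large rank altogether~\cite{BHRSY}.

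These results concern exact representation, and it is natural to ask how much of the height survives a small error. For the uniform norm the question degenerates. On a compact set, rank two approximates every continuous function~\cite{LLPS}. On all of $\R^n$, if $f$ is positively homogeneous and $f-g$ is bounded, then $f(x)=\lim_{s\to\infty}g(sx)/s$, so that $H(g)\ge H(f)$. We therefore measure the error in the slopes. Fix any norm on~$\R^n$, write $\Lip$ for the Lipschitz constant, and define the \emph{approximate height}
\[
 H_\eps(f):=\min\{H(g)\mid g\text{ piecewise linear},\ \Lip(f-g)\le\eps\Lip(f)\}.
\]
Our main result states that, for $m>n\ge2$ and $0<\eps\le1/3$, the largest approximate height of a maximum of $m$ affine-linear functions on $\R^n$ is
\begin{equation}\label{eq:main}
 \Theta\Bigl(\min\Bigl\{n,\sqrt{n\bigl(\tau(n,m)+\ln(1/\eps)\bigr)}\Bigr\}\Bigr),
 \qquad \tau(n,m):=\frac{\ln m}{\ln(2+n/\ln m)}.
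\end{equation}
The implied constants are absolute. The quantity $\tau(n,m)$ increases with~$m$ and is bounded when $m$ is polynomial in~$n$. For fixed~$\eps$, the bound $n$ of Wang and Sun thus drops to order $\sqrt n$ for polynomially many pieces, and it keeps the order~$n$ only for exponentially many.

We know of no earlier study of $H_\eps$. The closest work is by Matoba, Dimitriadis and Fleuret~\cite{MDF}, who approximate the maximum uniformly on a cube by combinations of maxima of subsets of the coordinates. Bounds on the number of ReLU neurons needed to approximate the maximum are given in~\cite{SRV}. Approximation in the Lipschitz seminorm by maxima over group orbits is studied in~\cite{CIMW}. Our square root comes from approximate inclusion--exclusion~\cite{LN,KLS} and the approximate degree of Boolean functions~\cite{NS}. Applied directly, that theory uses about $\sqrt m$ arguments, which gains nothing once $m\ge n^2$. Most of our work goes into replacing the number of pieces by the dimension.

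Section~\ref{sec:int} introduces a class of integrals of maxima and shows that it contains smooth functions of arbitrarily many ratios at bounded arity. Section~\ref{sec:ub} uses this to prove the upper bound in~\eqref{eq:main}. In Section~\ref{sec:poly} we translate the bound to Minkowski sums and extend it to non-convex functions. Section~\ref{sec:lb} contains the lower bound in~\eqref{eq:main} and the exact formula for $\max(0,x_1,\dots,x_n)$.

\section{Integrals of Maxima}\label{sec:int}

We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise. For a linear form $\lambda$ on $\R^m$, let $\|\lambda\|_1$ be the sum of the absolute values of its coefficients. Let $\A_r$ be the set of functions on $\R^m\times\R$ of the form
\begin{equation}\label{eq:A}
 \Phi(z,t)=\int\bigl[t<\min(\lambda_1(z),\dots,\lambda_r(z))\bigr]\,d\mu(\lambda_1,\dots,\lambda_r),
\end{equation}
where $\mu$ is a signed Borel measure on $r$-tuples of linear forms such that $\int(1+\max_a\|\lambda_a\|_1)\,d|\mu|<\infty$. This is a vector space. Repeating a form shows $\A_r\subseteq\A_{r+1}$, and taking product measures shows $\A_r\cdot\A_s\subseteq\A_{r+s}$.

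The first lemma returns from integrals to finite sums. A statement of the same kind for maxima over group orbits is \cite[Theorem~13]{CIMW}.

\begin{lem}\label{lem:finite}
Let $\Phi\in\A_r$ satisfy $\lim_{t\to-\infty}\Phi(z,t)=1$, and set
\[ G(z):=\int_\R\bigl(\Phi(z,t)-[t<0]\bigr)\,dt. \]
For every $\delta>0$ there is a linear combination $\tilde G$ of maxima of $r$ linear forms such that $G-\tilde G$ is $\delta$-Lipschitz with respect to $\|\cdot\|_\infty$.
\end{lem}

\begin{proof}
By dominated convergence, the measure $\mu$ in \eqref{eq:A} has total mass~$1$. Fubini's theorem then gives $G(z)=\int\min_a\lambda_a(z)\,d\mu$. It suffices to approximate an integral of this form when $\mu$ is a probability measure, since we can treat the positive and negative parts separately. For rational points $z\ne z'$ consider
\[ D_{z,z'}(\lambda_1,\dots,\lambda_r):=\frac{\min_a\lambda_a(z)-\min_a\lambda_a(z')}{\|z-z'\|_\infty}. \]
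These functions are dominated by the integrable function $\max_a\|\lambda_a\|_1$. The subgraph of each is an intersection of $r$ unions of $r$ half-spaces in $\R^{rm+1}$, so the subgraphs have finite VC dimension. A countable class with these two properties satisfies the uniform law of large numbers \cite[Theorems 2.4.3 and 2.6.7]{VW}. Hence there is a finitely supported measure $\tilde\mu$ with $|\int D_{z,z'}\,d(\mu-\tilde\mu)|\le\delta$ for all rational $z\ne z'$. By continuity, $\tilde G(z):=-\int\max_a(-\lambda_a(z))\,d\tilde\mu$ has the required property.
\end{proof}

In the next lemma the arity does not depend on the number of ratios. Writing functions as integrals of half-spaces by Radon inversion is classical, see~\cite{Ito}. We need in addition a finite first moment, and we obtain it by reducing to even functions.

\begin{lem}\label{lem:ratio}
Let $i\in\{1,\dots,m\}$, and let $J$ be a non-empty set of other indices. Let $\psi\colon\R^J\to\R$ be smooth, compactly supported, and constant near~$0$. For $t<z_i$ put $u:=\bigl((z_j-z_i)/(z_i-t)\bigr)_{j\in J}$. Then $[t<z_i]\,\psi(u)\in\A_4$.
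\end{lem}

\begin{proof}
For $a\in\R^J$ put $\lambda_a(z):=z_i-\sum_ja_j(z_j-z_i)$. Then
\[ B_a(z,t):=[t<z_i]\,[\langle a,u\rangle\ge1]=[t<z_i]-[t<\min(z_i,\lambda_a(z))] \]
lies in $\A_2$. So does $\int B_a\,d\mu(a)$ whenever $\int(1+\|a\|_1)\,d|\mu|<\infty$.

Suppose first that $\psi$ is even. We may assume that the number $d$ of variables is odd and at least~$3$: otherwise multiply $\psi$ by an even bump function of new variables, and set these to zero at the end. The Radon inversion formula \cite[Chapter~I, \S3]{Hel} states that
\[ \psi(u)=\int_{S^{d-1}}h_\theta(\langle\theta,u\rangle)\,d\theta,\qquad
 h_\theta(b):=c_d\,\frac{\partial^{d-1}}{\partial b^{d-1}}\int_{\langle\theta,\cdot\rangle=b}\psi , \]
for a constant $c_d$. The function $h_\theta(b)$ is smooth and compactly supported on $S^{d-1}\times\R$. It is even in~$b$, because $\psi$ and $d-1$ are even. Thus $h_\theta'(b)/b$ is bounded, and
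\[ [t<z_i]\,\psi(u)=\psi(0)\,[t<z_i]+\int_{S^{d-1}}\int_0^\infty h_\theta'(b)\,(B_{\theta/b}+B_{-\theta/b})\,db\,d\theta . \]
Since $\iint|h_\theta'(b)|(1+1/b)\,db\,d\theta<\infty$, this function lies in $\A_2$.

In general, subtract from $\psi$ an even bump function that equals $\psi(0)$ near~$0$. By a partition of unity, the remainder is a finite sum of smooth functions~$\chi$, each with compact support in some half-space $\langle a,u\rangle>1$. For such a function,
\[ [t<z_i]\,\chi(u)=B_a\cdot[t<z_i]\bigl(\chi(u)+\chi(-u)\bigr)\in\A_2\cdot\A_2\subseteq\A_4.\qedhere \]
\end{proof}

\section{An Upper Bound for the Approximate Height}\label{sec:ub}

Suppose that $N(z,t)$ is a non-negative integer that vanishes exactly when $t\ge\max_iz_i$. If $p$ is a polynomial with $p(0)=1$ that is small at the other values of~$N$, then $1-p(N)$ approximates $[t<\max_iz_i]$, and integration over $t$ approximates the maximum. The obvious choice $N=\#\{i\mid z_i>t\}$ takes values up to~$m$. However, if the $z_i$ are affine-linear functions of $x\in\R^n$, their differences occupy at most $n+1$ widely separated scales. We will count scales instead of indices, which Lemma~\ref{lem:ratio} allows at bounded arity.

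The scales form a tree, and we weight them according to the sizes of its subtrees. Square-root savings for trees, and the use of edge weights to optimize them, are known in quantum query complexity~\cite{LL,CMP}. There the tree is fixed, whereas ours varies with~$x$.

Fix $n\ge1$ and $m\ge2$. Put $L:=2+n/\ln m$ and $\tau:=\tau(n,m)$, so that $m=L^\tau$. For integers $a\ge1$ and $o\ge0$ define
\[ \omega(a,o):=\Bigl\lceil L\ln\Bigl(1+\frac{a}{\max(o,1)}\Bigr)\Bigr\rceil\ge1 . \]
This is non-decreasing in $a$ and non-increasing in~$o$. Consider a rooted tree with leaves $1,\dots,m$, in which every inner node $C$ has an ordered list of children $C_1,\dots,C_d$ with $d\ge2$. We identify a node with its set of leaves. The \emph{weight} $\nu$ of the root is~$0$, and
\[ \nu(C_1):=\nu(C),\qquad \nu(C_b):=\nu(C)+\omega\bigl(|C_1|+\dots+|C_{b-1}|,\,|C_b|\bigr)\quad(b\ge2). \]

\begin{lem}\label{lem:count}
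If $\tau\le T\le R$, then at most $(4R/T)^{4T}$ leaves have weight at most~$R$.
\end{lem}

\begin{proof}
Put $\sigma:=T/R\le1$. If $L\le(4/\sigma)^4$, then $m=L^\tau\le(4R/T)^{4T}$. So assume $\sigma L^{1/4}>4$, and put $\gamma:=2\ln(2/\sigma)/\ln L$. Then $1/\ln L\le\gamma\le1$. We claim that
\begin{equation}\label{eq:kraft}
 a^\gamma+e^{-\sigma\omega(a,o)}\,o^\gamma\le(a+o)^\gamma\qquad(a,o\ge1).
\end{equation}
With $\theta:=a/(a+o)$, it suffices to show $e^{-\sigma\omega(a,o)}\le1-\theta^\gamma$. If $\theta\le L^{-1/2}$, this follows from $\theta^\gamma\le\sigma/2\le1-e^{-\sigma}$. If $\theta>L^{-1/2}$, then
\begin{align*}
 e^{-\sigma\omega(a,o)}\le(1-\theta)^{\sigma L}&\le(1-\theta)\,e^{-\theta(\sigma L-1)}\le(1-\theta)\,e^{1-4L^{1/4}}\\
 &\le\frac{1-\theta}{\ln L}\le\gamma(1-\theta)\le1-\theta^\gamma .
\end{align*}
Applying \eqref{eq:kraft} to the children of a node one after another, we obtain by induction from the leaves that $\sum_{w\in C}e^{-\sigma(\nu(w)-\nu(C))}\le|C|^\gamma$ for every node~$C$. Hence the number of leaves of weight at most $R$ is at most
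\[ e^{\sigma R}m^\gamma=e^T(2R/T)^{2\tau}\le(4R/T)^{4T}.\qedhere \]
\end{proof}

The next polynomial decays fast enough to compensate for this growth. As in~\cite{KLS}, we combine zeros at small integers with a Chebyshev factor.

\begin{lem}\label{lem:poly}
For integers $1\le T\le W$ there is a polynomial $p$ of degree at most $29\sqrt{TW}$ with $p(0)=1$, $p(1)=\dots=p(T)=0$, and
\[ \sum_{R=T+1}^W(4R/T)^{4T}\,|p(R)|\le4^{-8T}. \]
\end{lem}

\begin{proof}
Let $Q$ be the Chebyshev polynomial of degree $D:=\lceil4\sqrt{W/T}\rceil$. Since $Q(1)=1$ and $Q'(1)=D^2$, the expression
\[ F(R):=\frac{W\bigl(1-Q(1-2R/W)\bigr)}{2D^2R} \]
is a polynomial of degree $D-1$ with $F(0)=1$. For $0<R\le W$ it satisfies $|F(R)|\le T/(16R)$. Put $p(R):=F(R)^{7T}\prod_{j=1}^T(1-R/j)$. Its degree is at most $28\sqrt{TW}+T$. For an integer $R>T$, the product over $j$ has absolute value $\binom{R-1}{T}\le(4R/T)^T$. So the sum in question is at most $4^{-9T}\sum_{R>T}(T/R)^2\le4^{-9T}T$.
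\end{proof}

We now define $N$. It depends on a number $K\ge10$ and on numbers $\rho_{ij}\in[1,2]$. Given $(z,t)$, put $y_j:=z_j-t$. Call $i$ \emph{active} if $y_i>0$, and in this case set
\[ S_i:=\{j\mid\rho_{ij}K^{-2}<y_j/y_i<\rho_{ij}K^4\},\qquad O_i:=\{j\mid|y_j|/y_i\le\rho_{ij}K^{-2}\}. \]
These sets are disjoint, and $S_i$ consists of active indices and contains~$i$. An active index $i$ is a \emph{leader} if $i=\min S_i$. Define
\[ N(z,t):=\sum_{i\text{ leader}}\omega(|S_i|,|O_i|). \]
The least active index is a leader, so $N=0$ if and only if $t\ge\max_iz_i$.

\begin{lem}\label{lem:inA}
Fix $K$, and let the $\rho_{ij}$ be independent random variables with a common smooth density supported in $[1,2]$. If $p$ has degree $k\ge1$ and $p(0)=1$, then $\E(1-p(N))\in\A_{4k}$.
\end{lem}

\begin{proof}
Write $N=Y_1+\dots+Y_m$, where $Y_i$ is the contribution of~$i$. For fixed $(z,t)$ the $Y_i$ are independent, and $1-p(N)$ is a polynomial of degree $k$ in them without constant term. So it suffices to show $\E Y_i^s\in\A_4$ for all $s\ge1$.

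Let $i$ be active. Each $j\ne i$ lies in $S_i$, in $O_i$, or in neither, independently of the other indices, and these outcomes determine~$Y_i$. The first two probabilities are smooth, compactly supported functions of $u_j=y_j/y_i-1=(z_j-z_i)/(z_i-t)$, and they are constant near $u_j=0$. Now $\E Y_i^s$ is $[t<z_i]$ times a polynomial in these probabilities. The constant term gives an element of $\A_1$. To any other monomial we apply Lemma~\ref{lem:ratio}, with $J$ the set of indices occurring in it.
\end{proof}

Call $z\in\R^m$ \emph{$K$-separated} if its coordinates are distinct and no quotient of two distances between coordinates lies in $[K,K^6]$. Such a point determines a tree with root $\{1,\dots,m\}$, as follows. Let $C$ be a node with $|C|\ge2$, and let $\Delta=\Delta(C)$ be the diameter of $z(C):=\{z_i\mid i\in C\}$. Every distance within $z(C)$ is either greater than $\Delta/K$ or less than $\Delta/K^6$. The second alternative therefore defines an equivalence relation on~$C$. Its classes $C_1,\dots,C_d$, listed by decreasing values of~$z$, are the children of~$C$. We write $\TV$ for the total variation of a function of $t\in\R$.

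\begin{lem}\label{lem:var}
Let $z$ be $K$-separated, and let $W\ge\max_C\nu(C)+2\omega(m,0)$ be an integer. Then $N(z,t)\le W$ for all~$t$. Moreover, every $\varphi\colon\{0,\dots,W\}\to\R$ satisfies
\[ \TV\bigl(\varphi(N(z,\cdot))\bigr)\le8\sum_{R=0}^W|\varphi(R)|\cdot\#\{\text{leaves }w\mid\nu(w)\le R\}. \]
\end{lem}

\begin{proof}
For a child $C_b$ of $C$ we use the notation
\[ \Delta:=\Delta(C),\qquad A:=C_1\cup\dots\cup C_{b-1},\qquad B:=C_{b+1}\cup\dots\cup C_d. \]
The \emph{zone} of the root is $\R$, and the zone of $C_b$ is
\[ I(C_b):=[\min z(C_b)-\Delta/K^6,\ \max z(C_b)+\Delta/K^6]. \]
The zones of the children of $C$ are disjoint and contained in $I(C)$.

We first claim that, for $t\in I(C)$, the leaders outside $C$ contribute exactly $\nu(C)$ to~$N$, and $S_i\cup O_i\subseteq C$ for every active $i\in C$. This is clear for the root. Assume it for $C$, and let $t\in I(C_b)$. Then
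\[ \frac{\Delta}{2K}\le y_j\le2\Delta\ \ (j\in A),\qquad |y_j|\le\frac{2\Delta}{K^6}\ \ (j\in C_b),\qquad y_j\le-\frac{\Delta}{2K}\ \ (j\in B). \]
For active $i\in C_b$ and $j\in A\cup B$ we get $|y_j|/y_i\ge K^5/4>2K^4$, so $S_i\cup O_i\subseteq C_b$. For $i\in A$ we get $S_i=A$ and $O_i=C_b$, because $1/(4K)>2K^{-2}$ and $4K^{-5}<K^{-2}$. If $b\ge2$, then $A$ therefore has exactly one leader, and it contributes $\omega(|A|,|C_b|)$. No index in $B$ is active. This proves the claim.

Cut $I(C)$ at the midpoints of the gaps between consecutive sets $z(C_b)$. The $b$-th part consists of $I(C_b)$ and two closed intervals adjacent to it, the \emph{upper} and the \emph{lower margin} of~$C_b$. All margins together with the zones of the leaves cover~$\R$ and overlap only in endpoints. We follow $N$ on each of these intervals as $t$ decreases.

\emph{Case 1: the zone of a leaf $w$.} By the claim, $N$ changes once, from $\nu(w)$ to $\nu(w)+\omega(1,0)$.

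\emph{Case 2: the upper margin of $C_b$.} The active indices in $C$ are those of~$A$. If $b=1$, then $N=\nu(C)$. Let $b\ge2$. We have $\Delta/(2K)\le y_i\le\Delta$ on $A$ and $y_j\le-\Delta/K$ on~$B$. Thus $S_i=A$ and $O_i\subseteq C_b$ for $i\in A$, and $O_i$ grows as $t$ decreases. So $C$ has one leader, and $N$ is monotone and at least $\nu(C_b)$.

\emph{Case 3: the lower margin of $C_b$.} The active indices in $C$ are those of $A\cup C_b$. For such an index $i$ and for $j\in B$ we have $|y_j|/y_i\ge1/(2K)$, so $j\notin O_i$. The ratio $y_j/y_i$ is at most $2$ for $i,j\in C_b$, and at most $K+1$ for $i,j\in A$. If $b=1$, it follows that $N=\nu(C)+\omega(|C_1|,0)$ is constant.

Let $b\ge2$. The only possible leaders in $C$ are $\alpha:=\min A$ and $\beta:=\min C_b$. As $t$ decreases, the ratios between active indices move monotonically towards~$1$. Hence $S_\alpha$ and $S_\beta$ grow, while $O_\alpha$ and $O_\beta$ shrink. The smaller of $\alpha,\beta$ is always a leader, and the other can lose this status but never regain it. So the margin splits into at most two intervals on which $N$ is monotone.

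If $\alpha$ is a leader, then it contributes at least $\omega(|A|,|C_b|)$, since $S_\alpha\supseteq A$ and $O_\alpha\subseteq C_b$. Otherwise $\beta$ is a leader, and some $j\in C_b$ lies in~$S_\alpha$. For every $i\in A$ we then have
\[ 1<\frac{y_i}{y_\beta}=\frac{y_i}{y_\alpha}\cdot\frac{y_\alpha}{y_j}\cdot\frac{y_j}{y_\beta}\le(K+1)\cdot K^2\cdot2<K^4, \]
so $S_\beta=A\cup C_b$ and $O_\beta=\emptyset$. In both situations $N\ge\nu(C_b)$.

In every case $N\le W$. For a leaf $w$ put $s(w):=\sum_{R=\nu(w)}^W|\varphi(R)|$. The zone of $w$ contributes at most $2s(w)$ to the variation. Margins of first children contribute nothing. For $b\ge2$, let $w$ be the leaf reached from $C_b$ by always taking the first child. Then $\nu(w)=\nu(C_b)$, and the two margins of $C_b$ contribute at most $2s(w)$ and $4s(w)$. Each leaf arises in this way from at most one $C_b$ with $b\ge2$. So the total variation is at most $8\sum_ws(w)$.
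\end{proof}

The dimension enters through the following lemma.

\begin{lem}\label{lem:depth}
Let $\ell=(\ell_1,\dots,\ell_m)\colon\R^n\to\R^m$ be affine-linear. There is a number $K_0\ge10$ such that, whenever $K\ge K_0$ and $z=\ell(x)$ is $K$-separated, every node of the tree of $z$ has weight at most $n+1+L\ln m$.
\end{lem}

\begin{proof}
For each set of differences $\ell_i-\ell_j$ and each difference in the span of this set, fix one representation as a linear combination. Choose $K_0\ge10$ to bound the sum of the absolute values of the coefficients in all these finitely many representations.

Let $C^1\supset\dots\supset C^h$ be the inner nodes on a path from the root. Choose differences $d_a$ with $d_a(x)=\Delta(C^a)>0$. Since $\Delta(C^{a+1})<\Delta(C^a)/K_0$, no $d_a$ lies in the span of $d_{a+1},\dots,d_h$. So $d_1,\dots,d_h$ are linearly independent affine-linear functions, and $h\le n+1$. Each step from a node $C$ to a child $C_b$ increases the weight by at most $1+L\ln(|C|/|C_b|)$, and the logarithms telescope.
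\end{proof}

\begin{thm}\label{thm:ub}
Let $f\colon\R^n\to\R$ be a convex piecewise linear function with at most $m$ constituents, $m\ge2$, and let $0<\eps\le1/3$. For every norm on $\R^n$,
\[ H_\eps(f)=O\Bigl(\sqrt{n\bigl(\tau(n,m)+\ln(1/\eps)\bigr)}\Bigr) \]
with an absolute implied constant. The arguments of the approximating maxima can be chosen as linear combinations of the constituents.
\end{thm}

\begin{proof}
The case of one constituent is trivial. Since $\tau$ increases with~$m$, we may assume that $f$ has exactly $m$ constituents $\ell_1,\dots,\ell_m$. Then $f=\max_i\ell_i$ and
\begin{equation}\label{eq:ell}
 \|\ell(x)-\ell(x')\|_\infty\le\Lip(f)\,\|x-x'\|.
\end{equation}
Put $T:=\lceil\tau+\ln(1/\eps)\rceil$. If $T>n$, we use the exact representation of $f$ by maxima of at most $n+1$ constituents \cite[Theorem~2.4]{KMPS}. So let $T\le n$. Then $\ln m\le2n$, because otherwise $L<e$ and $\tau>\ln m>n$. It follows that $L\ln m\le5n$ and
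\[ n+1+L\ln m+2\omega(m,0)\le n+3+5L\ln m\le29n=:W. \]
Take $p$ from Lemma~\ref{lem:poly}. Its degree is $k=O(\sqrt{nT})$, and $c:=p(\omega(m,0))$ satisfies $|c|\le4^{-8T}$.

Let $M$ be a large integer and let $K_0$ be as in Lemma~\ref{lem:depth}. Choose $K$ uniformly among the numbers $K_0^{7^s}$, $s=1,\dots,M$, and independently choose $\rho$ as in Lemma~\ref{lem:inA}. By that lemma,
\[ \Phi(z,t):=\E(1-p(N))+c\,[t<z_1]\in\A_{4k}. \]
If $t<2\min_iz_i-\max_iz_i$, then all ratios $y_j/y_i$ lie in $[1/2,2]$, so $N=\omega(m,0)$ and $\Phi=1$. Let $G$ be the function of Lemma~\ref{lem:finite}. Put $\varphi(0):=0$ and $\varphi(R):=p(R)$ for $R\ge1$. Since $N=0$ exactly when $t\ge\max_iz_i$, we have
\[ \max_iz_i-G(z)=\E\int_\R F(z,t)\,dt,\qquad F(z,t):=\varphi(N(z,t))-c\,[t<z_1]. \]

Fix $K$ and $\rho$ for the moment. The function $F$ is bounded, and its support in $t$ is bounded locally uniformly in~$z$. Its value is determined by the signs of $t-\lambda(z)$, where $\lambda$ runs over the forms
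\[ z_i\qquad\text{and}\qquad\frac{z_j-rz_i}{1-r}\quad\bigl(i\ne j,\ r\in\{\pm\rho_{ij}K^{-2},\rho_{ij}K^4\}\bigr). \]
There are at most $3m^2$ such forms, and each satisfies $\|\lambda\|_1\le2$. In particular, $\int F\,dt$ is continuous in~$z$. Along a segment with direction~$\zeta$, the order of the numbers $\lambda(z)$, including ties, changes only finitely often. Between these changes, the step function $F(z,\cdot)$ has jumps of fixed sizes, whose positions move with speed at most $2\|\zeta\|_\infty$. Therefore, at all but finitely many points of the segment,
\begin{equation}\label{eq:der}
 \Bigl|\partial_\zeta\int_\R F(z,t)\,dt\Bigr|\le2\|\zeta\|_\infty\,\TV(F(z,\cdot)).
\end{equation}

Let $z=\ell(x)$ have distinct coordinates. If $z$ is $K$-separated, then Lemmas~\ref{lem:depth}, \ref{lem:var}, \ref{lem:count} and~\ref{lem:poly} give
\[ \TV(F(z,\cdot))\le8\cdot4^{-8T}+|c|\le\eps/8. \]
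In any case the variation is at most a number $V$ that depends only on $m$, $L$ and~$p$, since $N\le m\,\omega(m,0)$ and there are at most $3m^2$ breakpoints. The $M$ intervals $[K,K^6]$ are disjoint, so $z$ fails to be $K$-separated for at most $m^4$ values of~$K$. For $M\ge8m^4V/\eps$ we conclude that $\E\TV(F(z,\cdot))\le\eps/4$.

If $\ell(x)$ has distinct coordinates, then so do all but finitely many points on the segment from $\ell(x)$ to any $\ell(x')$. Integrate \eqref{eq:der} along this segment and take expectations. As such points $x$ are dense, this shows that $\max_iz_i-G(z)$ is $(\eps/2)$-Lipschitz on $\ell(\R^n)$ with respect to $\|\cdot\|_\infty$. Take $\tilde G$ from Lemma~\ref{lem:finite} with $\delta=\eps/2$, and put $g:=\tilde G\circ\ell$. Then $H(g)\le4k-1$, and $\Lip(f-g)\le\eps\Lip(f)$ by~\eqref{eq:ell}.
\end{proof}

\section{Polytopes and Non-Convex Functions}\label{sec:poly}

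If $P$ is an $n$-simplex, then $P+A=B$ has no solution in Minkowski sums $A,B$ of polytopes of dimension less than~$n$ \cite[Corollary~5.2]{KMPS}. Theorem~\ref{thm:ub} shows that summands of much smaller dimension solve this equation approximately, vertex by vertex.

\begin{cor}
Let $P\subset\R^n$ be a polytope with $m\ge2$ vertices, and let $0<\eps\le1/3$. There are Minkowski sums $A,B$ of polytopes with
\[ O\Bigl(\sqrt{n\bigl(\tau(n,m)+\ln(1/\eps)\bigr)}\Bigr) \]
vertices each, such that in every generic direction the extreme vertices of $P+A$ and of $B$ have Euclidean distance at most $\eps\diam P$.
\end{cor}

\begin{proof}
We may assume $0\in P$. The support function $h_P$ then has linear constituents, and $\Lip(h_P)\le\diam P$. So the approximation from Theorem~\ref{thm:ub} is a linear combination of maxima of linear forms. Sorting its terms by sign, we write it as $h_B-h_A$. The gradient of $h_{P+A}-h_B$ at a generic direction is the difference of the two extreme vertices.
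\end{proof}

We say that $f$ has $q$ \emph{convex pieces} if $\R^n$ is a union of $q$ closed, full-dimensional convex polyhedra with disjoint interiors, on each of which $f$ is affine-linear.

\begin{thm}\label{thm:nonconvex}
Let $f\colon\R^n\to\R$ be a piecewise linear function with $q\ge2$ convex pieces, and let $0<\eps\le1/3$. For every norm, $H_\eps(f)=O(\sqrt{n\ln(nq/\eps)})$.
\end{thm}

\begin{proof}
Choose a separating hyperplane for each pair of pieces. A piece $P$ equals the intersection of its $q-1$ half-spaces, because this intersection contains $P$ and meets the interior of no other piece. Normalize the linear part $a$ of each hyperplane to have dual norm~$1$. For $v$ uniform in the unit ball, the density $\pi$ of $a(v)$ satisfies $\pi(0)(1-|s|)^{n-1}\le\pi(s)\le\pi(0)$ for $|s|<1$, by Brunn's concavity theorem. Hence $\pi\le n/2$. A union bound yields a vector $v$ with $\|v\|\le1$ and $|a(v)|\ge1/(nq^2)$ for all the hyperplanes.

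Solving the inequalities of $P$ for $s$, we find
\[ \{s\ge0\mid x+sv\in P\}=\{s\mid l(x)\le s\le u(x)\text{ for all }l\in U_P^-,\ u\in U_P^+\}, \]
where the upper bounds are absent if $U_P^+=\emptyset$. Here $U_P^-\ni0$ and $U_P^+$ together contain at most $q$ affine-linear functions, each with Lipschitz constant at most $nq^2$. A piece has $U_P^+=\emptyset$ if and only if every ray in direction $v$ eventually stays in its interior. There is exactly one such piece~$P_0$. For any other piece, the interval above has length $\max(0,M_P(x))-M_P(x)$, where $M_P:=\max_{l,u}(l-u)$.

Let $f_P$ be the constituent on~$P$. Integrating the derivative of $f-f_{P_0}$ along the ray from $x$ gives
\[ f=f_{P_0}-\sum_{P\ne P_0}\partial_v(f_P-f_{P_0})\cdot\bigl(\max(0,M_P)-M_P\bigr). \]
The sum involves fewer than $2q$ convex functions. Each has at most $q^2$ constituents, Lipschitz constant at most $2nq^2$, and a coefficient of absolute value at most $2\Lip(f)$. Apply Theorem~\ref{thm:ub} to each of them with error $\eps/(8nq^3)$, and note that $\tau(n,q^2)\le3\ln q$.
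\end{proof}

\section{A Lower Bound for the Approximate Height}\label{sec:lb}

For $s\in\{\pm1\}^n$ and $\eta>0$ put $x_\eta(s):=(s_1\eta,s_2\eta^2,\dots,s_n\eta^n)$. The next lemma recasts the vanishing of iterated jumps along a flag \cite{HBDS,KPS} as a bound on the degree of a polynomial. In this form it can be applied to approximations.

\begin{lem}\label{lem:flag}
Let $g$ be piecewise linear. For all sufficiently small $\eta>0$, the function $g$ is affine-linear near each point $x_\eta(s)$, and $s\mapsto\partial_ng(x_\eta(s))$ agrees on $\{\pm1\}^n$ with a polynomial of degree at most $H(g)$.
\end{lem}

\begin{proof}
By linearity it suffices to obtain degree at most $k$ for $g=\max(g_0,\dots,g_k)$ with distinct affine-linear~$g_i$. Consider a non-zero function $c_0+\sum_jc_jx_j$, and let $c_j$ be its first non-zero coefficient. For small $\eta$, its sign at $x_\eta(s)$ is that of $c_0$ if $j=0$, and that of $c_js_j$ otherwise. Hence $[g_i>g_j]$, evaluated at $x_\eta(s)$, has degree at most $1$ in~$s$. It remains to observe that $\partial_ng=\sum_i\partial_ng_i\prod_{j\ne i}[g_i>g_j]$.
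\end{proof}

\begin{thm}\label{thm:exact}
Equip $\R^n$ with the $\ell_1$-norm, and let $f=\max(0,x_1,\dots,x_n)$. For every $k\ge0$,
\[ \min_{H(g)\le k}\Lip(f-g)=\min_{\deg p\le k}\ \max_{R\in\{0,\dots,n\}}\bigl|p(R)-[R=0]\bigr|. \]
The minimum on the left is attained by a linear combination of maxima of at most $k+1$ constituents of~$f$.
\end{thm}

\begin{proof}
For this norm, the Lipschitz constant is the largest absolute value of a partial derivative. Let $R(s)$ be the Hamming distance from $s$ to $(-1,\dots,-1,1)$. Then $\partial_nf(x_\eta(s))=[R(s)=0]$. If $H(g)\le k$, then Lemma~\ref{lem:flag} gives a polynomial of degree at most $k$ that approximates this function within $\Lip(f-g)$. Its average over all $s$ with $R(s)=R$ is a polynomial of degree at most $k$ in~$R$, by the symmetrization of Minsky and Papert (see~\cite{NS}). This proves ``$\ge$''.

Conversely, let $z_{(0)}\ge\dots\ge z_{(n)}$ be the numbers $0,x_1,\dots,x_n$ in sorted order. As observed in~\cite{MDF}, the sum of the maxima over all choices of $j+1$ of them is $\sum_R\binom{n-R}{j}z_{(R)}$. The polynomials $\binom{n-R}{j}$, $j\le k$, span all polynomials of degree at most~$k$. So for $\deg p\le k$, the function $g:=\sum_Rp(R)z_{(R)}$ is a linear combination of maxima of at most $k+1$ constituents. Every partial derivative of $g-f$ is one of the numbers $p(R)-[R=0]$.
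\end{proof}

\begin{exa}
For $k=n-1$ the distance is exactly $2^{-n}$. Indeed, the errors $e_R=p(R)-[R=0]$ are subject only to the condition $\sum_R(-1)^R\binom nRe_R=-1$. For $n=2$, an optimal approximation of $\max(0,x_1,x_2)$ is
\[ \tfrac12\bigl(\max(0,x_1)+\max(0,x_2)+\max(x_1,x_2)\bigr)-\tfrac14(x_1+x_2). \]
\end{exa}

For the general lower bound we use the following known fact. Let $1\le t\le(d+1)/2$ and $0<\eps\le1/3$. A polynomial that approximates the threshold function $[\,\#\{j\mid s_j=1\}\ge t\,]$ within $\eps$ on $\{\pm1\}^d$ has degree
\begin{equation}\label{eq:thr}
 \Omega\Bigl(\min\Bigl\{d,\sqrt{d\,(t+\ln(1/\eps))}\Bigr\}\Bigr).
\end{equation}
The dependence on $t$ is due to Paturi~\cite{Pat}, and the dependence on $\eps$ to Buhrman, Cleve, de Wolf and Zalka~\cite{BCWZ}; see also~\cite{dW}.

\begin{thm}\label{thm:main}
Let $m>n\ge2$ and $0<\eps\le1/3$. For every norm on $\R^n$, the largest value of $H_\eps(f)$ over all maxima $f$ of at most $m$ affine-linear functions is given by~\eqref{eq:main}.
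\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:ub} and $H(f)\le n$. For the lower bound, put
\[ m':=\min(m,e^n),\quad L:=2+n/\ln m'\ge3,\quad \tau:=\tau(n,m'),\quad t:=\max(1,\lfloor\tau/8\rfloor). \]
Then $\tau\le n$ and $\tau/16\le t\le n/2$. There are at most $m$ sets $X\subseteq\{1,\dots,n-1\}$ with $|X|\le t$. This is clear for $t=1$. Otherwise we use $n/\tau\le L^2$ to bound their number by
\[ (en/t)^t\le(8en/\tau)^{\tau/8}\le L^{5\tau/8}\le m. \]

Choose coordinates such that the last basis vector has norm~$1$ and $|x_n|\le\|x\|$ for all~$x$. If $|X|=t$, put $r(X):=\max X$ and $\chi(X):=1$. If $|X|<t$, put $r(X):=n-1$ and $\chi(X):=-1$. Define
\[ \ell_X(x):=\chi(X)\,x_n+\delta\sum_{j=1}^{r(X)}\bigl(2[j\in X]-1\bigr)x_j,\qquad f:=\max_X\ell_X, \]
with $\delta>0$ so small that $\Lip(f)\le2$.

Given $s$, let $X$ consist of the first $t$ indices $j<n$ with $s_j=1$, or of all of them if there are fewer. Let $X'\ne X$ be another of our sets, and let $j$ be the least element of the symmetric difference. Both sets have fewer than $t$ elements below~$j$, so $j\le\min(r(X),r(X'))$. The first non-zero term of $\ell_X-\ell_{X'}$ is therefore $2\delta s_jx_j$. Thus $\ell_X$ alone attains the maximum at $x_\eta(s)$ for small~$\eta$, and
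\[ \tfrac12\bigl(1+\partial_nf(x_\eta(s))\bigr)=[\,\#\{j<n\mid s_j=1\}\ge t\,]. \]
If $\Lip(f-g)\le\eps\Lip(f)$, then $\frac12(1+\partial_ng(x_\eta(s)))$ approximates this threshold function within~$\eps$. Fix $s_n=1$. By Lemma~\ref{lem:flag}, $H(g)$ is at least \eqref{eq:thr} with $d=n-1$. If $m\le e^n$, this is the required bound. If $m>e^n$, then $\tau=n/\ln3$, and the bound is $\Omega(n)$.
\end{proof}

\begin{rem}
A maximum of $q$ affine-linear functions has at most $q$ convex pieces. So for $n<q\le e^n$ and $\eps\ge2^{-n}$, Theorem~\ref{thm:nonconvex} is optimal up to a factor $O(\sqrt{\ln n})$. In that theorem one cannot count constituents instead of convex pieces. The function $\operatorname{sign}(x_1\cdots x_n)\min_i|x_i|$ has only $2n$ constituents and is $1$-Lipschitz for the Euclidean norm. Its last partial derivative at $x_\eta(s)$ is $s_1\cdots s_{n-1}$, which is orthogonal to all polynomials of lower degree. By Lemma~\ref{lem:flag}, its approximate height is at least $n-1$ for every $\eps<1$.
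\end{rem}

\section{Conclusion}

We have determined, up to an absolute constant, the arity needed to approximate convex piecewise linear functions in the Lipschitz seminorm. For polynomially many pieces and fixed accuracy, one hidden layer of maxout neurons needs rank $\Theta(\sqrt n)$ in the worst case, against $n+1$ for exact representation. The function $\max(0,x_1,\dots,x_n)$, which witnesses the exact bound, lies at distance exactly $2^{-n}$ from the functions of smaller height when $\R^n$ carries the $\ell_1$-norm.

Three questions remain open. Our construction gives no useful bound on the number of maxima. It uses linear combinations of constituents, and we do not know whether the constituents themselves suffice, as they do in~\cite{KMPS} and in Theorem~\ref{thm:exact}. Finally, for non-convex functions a factor of at most $O(\sqrt{\ln n})$ separates our upper and lower bounds.

\end{document}
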